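# The worst-case price of Bayesian reweighting in AdaBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock and Sebban (2001) proposed to speed up AdaBoost's approach to the Bayes risk of a sample by weighting each example with the class imbalance $\delta$ of its description. We determine the worst-case effect of this proposal for two classes, when each weak hypothesis achieves at least a fixed fraction $\gamma\in(0,1)$ of the edge of the best possible classifier. The number of rounds after which the training error is guaranteed to stay within $\epsilon$ of the Bayes risk is $\Theta(\epsilon^{-1-p})$ for AdaBoost and $\Theta(\epsilon^{-2-p})$ for the reweighted algorithm. Here $p\in(0,1)$ solves an explicit equation in $\gamma$, and the constants depend on $\gamma$. No weighting by a function of $\delta$ that is positive for $\delta>0$ improves on AdaBoost's order. These lower bounds use a worst-case weak learner. With optimal decision stumps, we give samples of size $m$ on which AdaBoost reaches the Bayes risk in $O(m)$ rounds, while the reweighted algorithm needs $\Theta(m^2)$.

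*Keywords:* Boosting; Bayes risk; Lower bounds; Convergence rates

## 1. Introduction

On a consistently labelled sample, AdaBoost reduces the training error exponentially fast, provided that its weak hypotheses keep a fixed advantage over guessing (Schapire and Singer, 1999). If examples of both classes share a description, as happens when features are removed, the error cannot fall below the Bayes risk $\epsilon^*$ of the sample. Nock and Sebban (2001) brought $\epsilon^*$ into the error bound. Their bound led them to multiply the weight of each example by the class imbalance $\delta$ of its description, and they reported that this saves rounds in feature selection experiments. We ask how much this weighting, or any other function of $\delta$, can save in the worst case.

Some assumption is needed, since label noise can defeat AdaBoost altogether (Long and Servedio, 2010). A fixed advantage cannot be maintained when $\epsilon^*>0$. We therefore require a fraction $\gamma$ of the advantage that the best classifier has on the current distribution. This is the weak learning condition of agnostic boosting (Kalai and Kanade, 2009; da Cunha et al., 2026), with all classifiers as the reference class and no additive slack. When $\epsilon^*=0$, it is the classical condition.

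Earlier sharp rates for AdaBoost on non-separable data concern the exponential loss. With an exhaustive weak learner, the loss is within $\epsilon$ of its infimum after $O(1/\epsilon)$ rounds, with a constant that depends on the sample, and this order is tight (Telgarsky, 2012; Mukherjee et al., 2013). Passing from the loss to the error costs a square root (Zhang, 2004). This route gives $O(\epsilon^{-2})$ rounds, the best guarantee for the final classifier that we know to follow from earlier work. We know of no previous lower bound for the algorithm of Nock and Sebban.

Our main result gives the exact order of the number of rounds after which the training error must stay below $\epsilon^*+\epsilon$, in the worst case over samples and weak learners. For AdaBoost it is $\epsilon^{-1-p}$, where

$$p\left((2-\gamma)^{1/p}-1\right)=\frac{2(1-\gamma)}{2-\gamma}. \tag{1}$$

For the weighting $\delta^k$, $k\ge0$, it is $\epsilon^{-1-p-k}$. No function of $\delta$ that is positive for $\delta>0$ does better than $\epsilon^{-1-p}$. We also show that the weighting $\delta$ can be quadratically slower than AdaBoost with ordinary decision stumps.

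Three ideas in the proofs have precedents. We keep AdaBoost's steps small by placing a noise-free example beside contradictory ones, as in the lower bound of Mukherjee et al. (2013). Self-similar constructions, with an exponent defined by a nonlinear equation, are known for the residual norm of matching pursuit (see Klusowski and Siegel, 2023, and the references there). Our upper bound uses a specially designed potential, in the manner of Burkholder (1984).

## 2. Boosting with reweighted observations

Let $LS$ be a sample of $m$ examples with labels $\pm1$. For a description $x$ occurring in $LS$, let $n^+(x)$ and $n^-(x)$ count its positive and negative examples, and put

$$\mu(x)=\frac{n^+(x)+n^-(x)}{m},\qquad \delta(x)=\frac{|n^+(x)-n^-(x)|}{n^+(x)+n^-(x)}.$$

A *weighting* is a function $w:[0,1]\to[0,\infty)$ that is positive on $(0,1]$. Fig. 1 shows the corresponding algorithm. AdaBoost is the case $w=1$. The distributions $D'_t$ and coefficients $\alpha'_t$ of Nock and Sebban are the case $w(\delta)=\delta$.

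> Set $f_0=0$. For $t=0,1,2,\dots$:
>
> 1. Let $D_t$ give each example $(x,y)$ a probability proportional to $w(\delta(x))e^{-yf_t(x)}$.
> 2. Obtain a weak hypothesis $h_t$, with values in $[-1,1]$, for $D_t$.
> 3. Compute its edge $r_t=\mathbf E_{D_t}[yh_t(x)]$ and $\alpha_t=\operatorname{artanh}r_t$.
> 4. Set $f_{t+1}=f_t+\alpha_th_t$.
>
> The classifier after $T$ rounds is $H_T=\operatorname{sign}f_T$.

*Fig. 1. AdaBoost with weighting $w$.*

We disregard samples on which all weights vanish, and a final round with $r_t=1$, since in both cases the error is $\epsilon^*$. Reversing the labels and all hypotheses at one description does not affect the algorithm. We may thus suppose that $n^+(x)\ge n^-(x)$ everywhere. Our results hold however ties $f_t(x)=0$ are classified. As observed by Nock and Sebban, the training error of $H_t$ is $\epsilon^*+e_t$, where

$$e_t=\sum_{x:\,H_t(x)=-1}\mu(x)\delta(x).$$

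Write $\omega(x)=\mu(x)w(\delta(x))$, and define on descriptions

$$\ell_t=\omega(\cosh f_t-\delta\sinh f_t),\qquad g_t=\omega(\delta\cosh f_t-\sinh f_t),\qquad \ell^*=\omega\sqrt{1-\delta^2}.$$

Thus $\ell_t$ is the exponential loss, $-g_t$ its derivative in $f_t$, and $\ell^*$ its infimum. Let $L_t$, $A_t$ and $L^*$ be the sums over $x$ of $\ell_t$, $|g_t|$ and $\ell^*$. Since $\ell_t^2=g_t^2+(\ell^*)^2$, we have $L_t-L^*\le A_t\le L_t$. Where $\delta<1$, we also use the *residual* $u_t=\operatorname{artanh}\delta-f_t$, for which $g_t=\ell^*\sinh u_t$. Directly from the definitions,

$$f_t(x)\le0\quad\Longrightarrow\quad g_t(x)\ge\omega(x)\delta(x)\ \text{ and }\ g_t(x)\ge\delta(x)\ell_t(x). \tag{2}$$

The edge is $r_t=\sum_xg_t(x)h_t(x)/L_t$, so the largest edge of any classifier is $A_t/L_t$. We call an execution a *$\gamma$-run* if $r_t\ge\gamma A_t/L_t$ in every round. We shall use two standard facts.

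**Theorem 1** (Schapire and Singer, 1999). *In every round, $L_{t+1}\le L_t\sqrt{1-r_t^2}$. If $h_t$ takes values in $\{-1,+1\}$, then*

$$\sum_xg_{t+1}(x)h_t(x)=0. \tag{3}$$

Fix $\gamma\in(0,1)$ and put $\rho=1-\gamma$. The left side of (1) decreases in $p$, as its power series shows, and tends to infinity as $p\to0$. The right side is $p_1=2\rho/(1+\rho)<1$. At $p=p_1$ the left side is smaller than $p_1$, because $(1+\rho)\ln(1+\rho)<2\rho\ln2$ by strict convexity. Hence (1) has a unique positive root $p$, and $p<p_1$. The number $z=p_1/p$ satisfies

$$z>1,\qquad (1+z)^p=1+\rho,\qquad pz(1+\rho)=2\rho. \tag{4}$$

**Theorem 2.** *There are constants $c,C,d_0>0$, depending only on $\gamma$, such that the following hold for every weighting $w$.*

*(a) For every rational $d\in(0,d_0]$, there are a sample and a $\gamma$-run of $T$ rounds, with $\{-1,+1\}$-valued hypotheses, such that*

$$e_T\ge cd\qquad\text{and}\qquad T\ge c\,d^{-1-p}\max\left\{1,\frac{w(1/2)}{w(d)}\right\}.$$

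*(b) If $w$ is nondecreasing and $0<\epsilon\le1$, then every $\gamma$-run on every sample satisfies*

$$e_T\le\epsilon\qquad\text{whenever}\qquad T\ge C\,\epsilon^{-1-p}\,\frac{w(1)}{w(\epsilon/2)}.$$

Let $T_w(\epsilon)$ be the supremum, over samples and $\gamma$-runs, of the times $T$ at which $e_T>\epsilon$. Taking $d\in(\epsilon/c,2\epsilon/c)$ in (a) shows that $T_w(\epsilon)=\Omega(\epsilon^{-1-p})$ for every weighting, as $\epsilon\to0$. The two parts together give

$$T_w(\epsilon)=\Theta(\epsilon^{-1-p-k})\qquad\text{for }w(\delta)=\delta^k,\ k\ge0,$$

with constants depending on $\gamma$ and $k$. Table 1 lists some values.

*Table 1. Exponent of $1/\epsilon$ in $T_w(\epsilon)$, to two decimals.*

| $\gamma$ | AdaBoost | Nock–Sebban |
|---|---|---|
| 1/10 | 1.87 | 2.87 |
| 1/3 | 1.61 | 2.61 |
| 1/2 | 1.44 | 2.44 |
| 9/10 | 1.08 | 2.08 |

Throughout this section, constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ in the proofs depend only on $\gamma$.

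### 2.1. The lower bound

The weak learner will earn its edge by reducing large residuals on descriptions of small weight. At the same time it creates smaller residuals on descriptions of larger weight. It repeats this at ever finer scales, until a constant fraction of the noisy examples lies on the wrong side of zero.

**Proof of Theorem 2(a).** Put $\theta=\operatorname{artanh}d$, and let $d_B\in\{d,1/2\}$ maximize $w$. We take $d_0<1/2$ small enough that $\theta\le2d$ and $(3+z)\theta\le1/(1+z)$. We shall choose a small $c_1\le1/10$, a large $M\ge1$, and then a small $c_2$, all depending only on $\gamma$. Hidden constants in this proof do not depend on these three choices. Set

$$a=c_1\theta,\qquad \zeta=c_2\theta^{1+p}\frac{w(d)}{w(d_B)}\le c_2\theta^{1+p},$$

$$\psi(\sigma)=\sigma^{-2-p}\left(1-\frac\theta\sigma\right)\quad(\sigma\ge\theta),\qquad \bar u(\sigma,\tau)=\max\{0,\ z\sigma-|\tau-\sigma|\}.$$

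*An integral identity.* For $q>0$, let

$$I(q)=\int_{1/(1+z)}^1\bar u(s,1)s^{-2-q}\,ds,\qquad J(q)=\int_1^\infty\bar u(s,1)s^{-2-q}\,ds.$$

Integration gives

$$p(1+p)I(p)=(1+z)^{1+p}-1-(1+p)z,\qquad p(1+p)J(p)=(1+p)z-1.$$

By (4), $I(p)=\rho J(p)$. As $I$ is strictly increasing and $J$ strictly decreasing, $c_0=I(p+1)-\rho J(p+1)$ is positive. The substitution $\sigma=\tau s$ now yields, for $\tau\ge(1+z)\theta$,

$$\rho\int_\tau^\infty\bar u(\sigma,\tau)\psi(\sigma)\,d\sigma-\int_{\tau/(1+z)}^\tau\bar u(\sigma,\tau)\psi(\sigma)\,d\sigma=c_0\theta\tau^{-1-p}. \tag{5}$$

*The sample.* Cut $[\theta,1/(1+z)]$ into finitely many intervals $Q_j$ of positive length at most $a$, and pick $\sigma_j\in Q_j$. The descriptions are as follows.

| Description | $\delta$ | Nominal weight |
|---|---|---|
| $x_B$ | $d_B$ | $1$ |
| $x_j$, one for each $Q_j$ | $d$ | $\zeta\int_{Q_j}\psi$ |
| $x_+$ | $1$ | $M\zeta$ |
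| $x_-$ | $1$ | $\zeta$ |

Multiplying $\omega$ by a constant does not affect the algorithm. Since $d$ is rational, sufficiently large integer multiplicities realize these imbalances exactly and, after such a scaling, put every $\omega(x)$ between $1$ and $1+a$ times its nominal value. The total weight of the $x_j$ is $O(\zeta\theta^{-1-p})=O(c_2)$, which we make at most $1/20$.

*The weak learner.* Define a clock by $\tau_0=\tau_1=3$ and $\tau_{t+1}=\tau_t-\alpha_t$ for $t\ge1$. Let $T$ be the first time at which $\tau_t\le(1+z)\theta$. With $\operatorname{sign}0=+1$, the learner returns, for $t<T$,

$$h_t(x_+)=+1,\qquad h_t(x_-)=-1,\qquad h_t(x_B)=\operatorname{sign}g_t(x_B),$$

$$h_t(x_j)=\begin{cases}\operatorname{sign}g_t(x_j)&\text{if }\tau_t>(1+z)\sigma_j&(x_j\text{ is idle}),\\ -1&\text{if }\sigma_j<\tau_t\le(1+z)\sigma_j&(x_j\text{ is rising}),\\ +1&\text{if }\tau_t\le\sigma_j&(x_j\text{ is falling}).\end{cases}$$

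Let $N_t$ be the sum of $|g_t(x)|$ over the descriptions where $h_t(x)g_t(x)<0$. Since $r_tL_t=A_t-2N_t$, we must prove

$$N_t\le\rho A_t/2. \tag{6}$$

We do so by induction on $t$, together with bounds on the steps. Note that (6) implies $\alpha_t\ge0$.

In round $0$, we have $N_0\le2\zeta$ and $A_0\ge M\zeta$, so (6) holds for large $M$. Also $r_0\le1/2+2(M+1)\zeta\le0.6$ for small $c_2$. Hence $\alpha_0\le1$ and $|u_1(x_j)|\le1$.

For $1\le t<T$, the earlier steps are nonnegative and sum to at most $4$, so

$$g_t(x_-)\le2e^4\zeta,\qquad Me^{-4}\zeta\le g_t(x_+)\le2M\zeta. \tag{7}$$

Put $A'_t=A_t-|g_t(x_B)|$. Identity (3) gives $|g_t(x_B)|\le A'_t$, and $L_t\ge\ell^*(x_B)\ge\sqrt3/2$. Therefore

$$\alpha_t\le5A'_t\qquad\text{whenever }A'_t\le1/5. \tag{8}$$

*First stage: $t\ge1$ and $\tau_t>1$.* All the $x_j$ are idle and have a common residual $u_t$. Only $x_-$ contributes to $N_t$, so (6) follows from (7) for large $M$. Let $a_0=20(M+e^4)\zeta$, which is at most $a$ for small $c_2$. While $|u_t|\le1$, we have $A'_t\le(|u_t|+a_0)/10$, and so

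$$\alpha_t\le\tfrac12(|u_t|+a_0),\qquad |u_{t+1}|=\big||u_t|-\alpha_t\big|.$$

If $|u_t|>a_0$, then $|u_{t+1}|=|u_t|-\alpha_t$. If $|u_t|\le a_0$, then $\alpha_t\le a_0$ and $|u_{t+1}|\le a_0$. Rounds of the first kind thus come first, and together they lower the clock by at most $1$. At least $1/a_0$ further rounds are needed to bring the clock down to $1$. Consequently

$$T\ge1/a_0. \tag{9}$$

When this stage ends, its last step and all the $|u_t(x_j)|$ are at most $a$.

*Second stage: $\tau_t\le1$.* Let $t\le T$, and suppose that all earlier steps of this stage lie in $[0,a]$. Then

$$|u_t(x_j)-\bar u(\sigma_j,\tau_t)|\le4a. \tag{10}$$

Indeed, idle steps preserve $|u|\le a$, and $\bar u=0$ while $x_j$ is idle. At the first time $x_j$ is rising, $\bar u\le a$, so the discrepancy is at most $2a$. From then on $u$ and $\bar u$ have equal increments, except in the one step where the clock passes $\sigma_j$. That step adds at most $2a$.

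The function $\bar u$ is $(1+z)$-Lipschitz in $\sigma$ and at most $z\sigma$, and $a\le\theta\le\sigma$ on each $Q_j$. Expanding $g_t=\omega\sqrt{1-d^2}\sinh u_t$, we obtain from (10)

$$g_t(x_j)=\zeta\int_{Q_j}\big(\bar u(\sigma,\tau_t)+O(a+\sigma^2)\big)\psi(\sigma)\,d\sigma. \tag{11}$$

Now let $t<T$. By (7) and (11), $A'_t=O(M\zeta\theta^{-p})=O(Mc_2\theta)$. For small $c_2$, (8) gives $\alpha_t\le a$.

It remains to verify (6). Write $\tau=\tau_t$. By (10), a falling description has residual at least $\tau-4a>0$. Thus only $x_-$ and the rising descriptions can contribute to $N_t$. The intervals of the rising descriptions lie in $[\tau/(1+z)-a,\ \tau+a]$, whence

$$\frac{N_t}\zeta\le2e^4+\int_{\tau/(1+z)}^\tau\bar u(\sigma,\tau)\psi(\sigma)\,d\sigma+O(1+a\tau^{-1-p}). \tag{12}$$

Here we used $\int_\theta^1\sigma^2\psi=O(1)$, which holds because $p<1$. We also used that, on the range $\sigma\ge\tau/(2+2z)$, both $\bar u\psi$ and the integral of $\psi$ are $O(\tau^{-1-p})$.

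By (3), the sum of $g_th_{t-1}$ over any set of descriptions is at most $A_t/2$. We have $h_{t-1}=+1$ on $x_+$ and on every $x_j$ with $\sigma_j\ge\tau+a$. The intervals of these $x_j$ lie above $\tau$ and cover the possibly empty range $[\tau+2a,\ 1/(1+z)]$. The integral of $\bar u\psi$ beyond $1/(1+z)$ is $O(1)$. Hence

$$\frac{A_t}{2\zeta}\ge Me^{-4}+\int_\tau^\infty\bar u(\sigma,\tau)\psi(\sigma)\,d\sigma-O(1+a\tau^{-1-p}). \tag{13}$$

Combining (5), (12) and (13), we get

$$\frac{\rho A_t/2-N_t}\zeta\ge\big(\rho Me^{-4}-O(1)\big)+\big(c_0-O(c_1)\big)\theta\tau^{-1-p}.$$

Both terms are positive when $M$ is large and $c_1$ is small. This completes the induction. Moreover $T$ is finite, since (6) and (7) give $\alpha_t\ge r_t\ge\gamma Me^{-4}\zeta/L_0$.

*The final error.* We have $\tau_T>2\theta-a$. By (10), every $x_j$ with $\sigma_j\ge(1+z)\theta$ has $u_T(x_j)>2\theta-5a>\theta$, that is, $f_T(x_j)<0$. The intervals of these descriptions cover $[(2+z)\theta,(3+z)\theta]$, so their total weight is

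$$\Omega(\zeta\theta^{-1-p})=\Omega\big(c_2w(d)/w(d_B)\big).$$

The number of examples at $x$ is proportional to $\omega(x)/w(\delta(x))$. In these units the misclassified $x_j$ hold $\Omega(c_2)/w(d_B)$ examples, while $x_B$ and all the $x_j$ together hold $O(1)/w(d_B)$. Of the remaining examples, a fraction at least $1/(1+2M)$ is at $x_-$, which is also misclassified.

The misclassified descriptions therefore hold a fraction of the sample that is bounded below in terms of $\gamma$ alone, whatever $w$ is. Each of them has $\delta\ge d$, so $e_T\ge cd$. The bound on $T$ follows from (9) and the definition of $\zeta$. □

### 2.2. The upper bound

We first show, by a standard descent argument, that there is a round in which $A_t$ is small.

**Lemma 1.** *In a $\gamma$-run of $T\ge1$ rounds, either $L_T\le L_0e^{-\gamma^2T/16}$, or $A_t/L_t\le36/(\gamma^2T)$ for some $t<T$. In particular, $\min_{t\le T}A_t\le36L_0/(\gamma^2T)$.*

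**Proof.** Let $s=\lfloor T/2\rfloor$, and recall that $A_t/L_t\ge1-L^*/L_t$. If $L_s>2L^*$, then $r_t\ge\gamma/2$ for $t\le s$, and Theorem 1 gives the first alternative.

Otherwise let $\zeta=\min_{t<T}A_t/L_t$, which we may suppose positive, and let $Y_t=\zeta+\ln(L_t/L^*)$. For $s\le t<T$ we have $Y_t\le3A_t/L_t$, so Theorem 1 gives $Y_{t+1}\le Y_t-\gamma^2Y_t^2/18$. Hence $1/Y_{t+1}\ge1/Y_t+\gamma^2/18$, and $1/\zeta\ge1/Y_T\ge\gamma^2T/36$.

The last assertion follows from $A_t\le L_t\le L_0$. □

For AdaBoost, (2) gives $e_t\le A_t$. Its excess error thus falls below $\epsilon$ within $O(1/\epsilon)$ rounds, although Theorem 2(a) shows that it can exceed $\epsilon$ again much later. To bound how far $A_t$ can grow back, we use a potential adapted to the trajectories $\bar u$.

**Lemma 2.** *There is $K\ge2$, depending only on $\gamma$, such that for every $a>0$ some function $P(v,\tau)$, defined for $v\in\mathbb R$ and $\tau\ge Ka$, has the following properties.*

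*(i) $P(v,\tau)=\Theta\big(\tau^{p-1}\min\{v^2,\tau|v|\}\big)$ and $|\partial_vP|=O(\tau^p)$.*

*(ii) Let $v$ and $h$ be random variables on a finite probability space, with $|h|\le1$, and let $b=\mathbf E[hv]$. If $\gamma\mathbf E|v|\le b\le a$ and $\tau-b\ge Ka$, then*

$$\mathbf EP(v-bh,\tau-b)\le\big(1+O(ab/\tau^2)\big)\,\mathbf EP(v,\tau).$$

**Proof.** Write $u=|v|$, $\lambda=\tau^{p-1}$ and $\eta=a/\tau\le1/K$. Subscripts denote partial derivatives, and $\Delta F=F(v-bh,\tau-b)-F(v,\tau)$.

*The main term.* Define

$$\varphi(u,\tau)=\frac1p\min\{(\tau+u)^p-\tau^p,\ \rho\tau^p\},\qquad W(v,\tau)=\int_0^{|v|}\varphi(s,\tau)\,ds.$$

By (4), the minimum changes branch at $u=z\tau$. We have

$$\varphi=\Theta(\lambda\min\{u,\tau\}),\qquad 0\le\varphi_u\le\lambda,\qquad \lambda u(1-u/\tau)\le\varphi\le\lambda u.$$

Also $\varphi_\tau=(\tau+u)^{p-1}-\lambda$ for $u<z\tau$, and $\varphi_\tau=\rho\lambda$ for $u>z\tau$. It follows that

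$$W=\Theta(\lambda\min\{u^2,\tau u\}),\qquad |W_\tau|+|W_v-\lambda v|=O(W/\tau). \tag{14}$$

The choice of $p$ gives the two inequalities

$$\varphi-W_\tau\le\lambda u,\qquad S:=\varphi+W_\tau-\rho\lambda u\ge\max\{0,\ \lambda u(\gamma-2u/\tau)\}. \tag{15}$$

To see this, first let $u\le z\tau$. Then $W_\tau=\varphi-\lambda u$, so the first inequality is an equality and $S=2\varphi-(1+\rho)\lambda u$. Concavity of $\varphi$ and (4) give

$$\varphi\ge\frac u{z\tau}\cdot\frac{\rho\tau^p}p=\frac{1+\rho}2\lambda u,$$

so $S\ge0$. The other bound on $S$ follows from $\varphi\ge\lambda u(1-u/\tau)$. For $u>z\tau$, the function $\varphi$ is constant in $u$ and $W_\tau$ has slope $\rho\lambda$. So $\varphi-W_\tau$ decreases and $S$ stays equal to $0$, which proves (15).

The function $W_\tau$ is continuous, piecewise smooth and homogeneous of degree $p$. Its derivative in $u$ is $\varphi_\tau=O(\lambda u/\tau)$. Euler's identity $\tau W_{\tau\tau}=pW_\tau-u\varphi_\tau$ gives the same bound for its derivative in $\tau$. Changing first $v$ and then $\tau$, we obtain, for $0\le b\le a$ and $|h|\le1$,

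$$\Delta W\le-b(hW_v+W_\tau)+\tfrac12\lambda b^2+O\big(\eta\lambda b(u+b)\big). \tag{16}$$

*A correction near zero.* Let

$$R(v)=\int_0^{|v|}\min\{s,a\}\,ds,\qquad U=W-\gamma\lambda R.$$

Take $K\ge2/\rho$. For $u<a$ we have $W_{vv}\ge(1-\eta)\lambda$, so $(\rho/2)W_{vv}\le U_{vv}\le W_{vv}$ almost everywhere. Thus $U$ is convex in $v$, $U=\Theta(W)$ and $|U_v|\le\varphi$. We claim that, pointwise,

$$\Delta U\le\lambda B+O\big(\eta\lambda b(u+b)\big),\qquad B=\frac b2(\gamma|v|-hv)+\frac{\rho b}2(b-hv). \tag{17}$$

By symmetry we may take $v=u\ge0$. Since $\Delta U$ is convex in $h$ and $B$ is affine in $h$, we may take $h=\pm1$. Since $\lambda$ increases when $\tau$ decreases, $\Delta U\le\Delta W-\gamma\lambda\Delta R$.

If $h=-1$, then $B=bu+\rho b^2/2$ and $\Delta R\ge R(b)=b^2/2$. So (17) follows from (16) and the first inequality in (15).

If $h=+1$, then $B=-\rho bu+\rho b^2/2$. Because $|u-b|\le\max\{u,a\}$, the function $v^2/2-R(v)=\max\{0,|v|-a\}^2/2$ does not increase in this step. This gives $\Delta R\ge b^2/2-bu$. Also $\Delta R\ge-ab$. Thus $b^2/2-\Delta R\le b\min\{u,2a\}$, and (16) yields

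$$\Delta U-\lambda B\le b\big(\gamma\lambda\min\{u,2a\}-S\big)+O\big(\eta\lambda b(u+b)\big).$$

By (15), the expression in the first bracket is at most $8\eta\lambda u$:

- if $u\le4a$, then $S\ge\gamma\lambda u-8\eta\lambda u$;
- if $4a\le u\le\gamma\tau/4$, then $S\ge\gamma\lambda u/2\ge2\gamma\lambda a$;
- if $u\ge\gamma\tau/4$, then $S\ge0$ and $2\gamma\lambda a\le8\eta\lambda u$.

This proves (17).

*Taking expectations.* Under the hypotheses of (ii), $\mathbf EB\le0$ and $\mathbf Eu\le b/\gamma$. So (17) gives

$$\mathbf E\Delta U\le C_1\eta\lambda b^2$$

for some $C_1$ depending only on $\gamma$. From (14) and (16), for $K$ large enough,

$$\mathbf E\Delta W\le-\tfrac12\lambda b^2+O(\eta\lambda b^2)+O(b/\tau)\mathbf EW\le-\tfrac14\lambda b^2+O(b/\tau)\mathbf EW.$$

Set $P=U+4C_1(a/\tau)W$, which satisfies (i). The number $\eta'=a/(\tau-b)$ lies in $[\eta,2\eta]$, and $\eta'-\eta\le2ab/\tau^2$. Hence

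$$\mathbf E\Delta P=\mathbf E\Delta U+4C_1\eta'\,\mathbf E\Delta W+4C_1(\eta'-\eta)\mathbf EW\le O(ab/\tau^2)\,\mathbf EW.$$

Since $W=O(P)$, this is (ii). □

**Lemma 3.** *Suppose that $A_s\le\zeta L_s$ in a $\gamma$-run. Then, for every $T\ge s$ and $\tau\in(0,1]$,*

$$\sum_{x:\,|g_T(x)|\ge\tau\ell_T(x)}|g_T(x)|=O(\zeta\tau^{-p})\,L_T.$$

**Proof.** As $A_T\le L_T$, we may suppose that $\zeta$ is smaller than any fixed positive constant. Discard the descriptions of weight zero, and scale $\omega$ so that $L_T=1$. Let $\mathbf E$ denote expectation under the probability distribution $\ell_T$. Put $v_t=g_t/\ell_T$, so that $\mathbf E|v_t|=A_t$.

For $s\le t\le T$, we have $L_t\le L_s\le L^*/(1-\zeta)\le2$, and so $L_t-L^*\le A_s\le2\zeta$. With $\xi=(\ell_t-\ell^*)/\ell_T$, we have $v_t^2\le\xi(\xi+2)$, and hence $\min\{v_t^2,|v_t|\}\le3\xi$. Therefore

$$\mathbf E\min\{v_t^2,|v_t|\}\le6\zeta. \tag{18}$$

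For any $v$ and $\tau>0$, splitting at $|v|=\tau$ gives

$$\mathbf E|v|\le\sqrt V+V/\tau,\qquad\text{where }V=\mathbf E\min\{v^2,\tau|v|\}. \tag{19}$$

Let $a=\max_{s\le t\le T}A_t$, which we may suppose positive. By (18) and (19), $a=O(\sqrt\zeta)$, so we may also suppose $Ka\le1$.

For $s\le t<T$, put $b_t=\mathbf E[h_tv_t]=L_tr_t$. Then $\gamma\mathbf E|v_t|\le b_t\le a$. Since $1\le L_t\le1+2\zeta$ and $r_t=O(\sqrt\zeta)$, we have $\alpha_t=b_t(1+O(\zeta))$.

As functions of $f$, the derivative of $g$ is $-\ell$, and $\ell$ is convex. Thus $g_{t+1}=g_t-\alpha_th_t\bar\ell$, where $\ell^*\le\bar\ell\le\max\{\ell_t,\ell_{t+1}\}$ at each description. Consequently $\sum_x|\bar\ell-\ell_T|\le6\zeta$, and

$$\mathbf E|v_{t+1}-(v_t-b_th_t)|=O(\zeta b_t). \tag{20}$$

Fix $t'\in[s,T]$ and $\tau\in[Ka,1]$. For $s\le t\le t'$, set

$$\tau_t=\tau+\sum_{i=t}^{t'-1}b_i,\qquad \Phi_t=\mathbf EP(v_t,\tau_t).$$

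Let $t_0\ge s$ be the first index with $\tau_{t_0}\le3$. If $t_0=s$, then $\Phi_{t_0}=O(A_s)=O(\zeta)$. Otherwise $2\le\tau_{t_0}\le3$, and $\Phi_{t_0}=O(\zeta)$ by (18). For $t_0\le t<t'$, Lemma 2 and (20) give

$$\Phi_{t+1}\le\big(1+O(ab_t/\tau_t^2)\big)\Phi_t+O(\zeta b_t).$$

Over this range, $\sum b_t\le3$ and $\sum ab_t/\tau_t^2\le\sum a(1/\tau_{t+1}-1/\tau_t)\le a/\tau\le1$. Hence $\Phi_{t'}=O(\zeta)$, that is,

$$\mathbf E\min\{v_{t'}^2,\tau|v_{t'}|\}=O(\zeta\tau^{1-p}). \tag{21}$$

Taking $t'=T$ proves the lemma for $\tau\ge Ka$.

Finally, apply (19) and (21) with $\tau=Ka$, at a time $t'$ where $A_{t'}=a$. We get $a=O\big(\sqrt{\zeta a^{1-p}}+\zeta a^{-p}\big)$, and so $a^{1+p}=O(\zeta)$. For $\tau<Ka$, the sum in the lemma is then at most $A_T\le a=O(\zeta a^{-p})=O(\zeta\tau^{-p})$. □

**Proof of Theorem 2(b).** Descriptions with $\delta<\epsilon/2$ contribute at most $\epsilon/2$ to $e_T$. By (2), every other misclassified description satisfies $g_T\ge(\epsilon/2)\ell_T$ and $g_T\ge w(\epsilon/2)\mu\delta$.

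The sum of $g_T$ over these descriptions is $O(L_0\epsilon^{-p}/T)$. In the first alternative of Lemma 1, this follows from $A_T\le L_T$. In the second, it follows from Lemma 3 with $\tau=\epsilon/2$. As $L_0\le w(1)$, we obtain

$$e_T\le\frac\epsilon2+O\left(\frac{w(1)}{w(\epsilon/2)}\cdot\frac{\epsilon^{-p}}T\right),$$

which is at most $\epsilon$ in the stated range of $T$. □

## 3. An application to decision stumps

The weak learner in Theorem 2(a) is designed to be unhelpful. We now show that the weighting $\delta$ can also cause a polynomial delay with a standard weak learner, even if we ask only for the first visit to the Bayes risk.

Consider a single real feature with three values $x_1<x_2<x_3$, as might occur at the first step of a forward feature selection. The sample has $m=6n+2$ examples, distributed as in Table 2. In each round, the weak learner returns a $\{-1,+1\}$-valued threshold rule of largest edge. Constant rules are allowed, and ties are broken arbitrarily.

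*Table 2. The sample of Theorem 3.*

| | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|
| Positive examples | $3n$ | $n$ | $1$ |
| Negative examples | $n$ | $n+1$ | $0$ |

**Theorem 3.** *On this sample, AdaBoost reaches the training error $\epsilon^*$ within $O(m)$ rounds, and its error equals $\epsilon^*$ at all times after $O(m^{1.61})$ rounds. With $w(\delta)=\delta$, the error first equals $\epsilon^*$ after $\Theta(m^2)$ rounds. The constants are absolute.*

**Proof.** Reverse the labels and hypotheses at $x_2$, as in Section 2. The stumps become the six sign vectors other than $\pm(+,+,+)$. One of them agrees with the signs of $g_t$ except possibly at a coordinate of least absolute value. Every execution is therefore a $\gamma$-run with $\gamma=1/3$.

By (2), a description with $f_t\le0$ forces $A_t\ge\mu\delta\ge1/m$ when $w=1$. It forces $A_t\ge\mu\delta^2\ge1/m^2$ when $w(\delta)=\delta$. Lemma 1 then bounds the first visits to $\epsilon^*$ by $324m+1$ and $324m^2+1$ rounds, respectively. The second assertion about AdaBoost is Theorem 2(b) with $\epsilon=1/(2m)$, since $p<0.61$ when $\gamma=1/3$.

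For the lower bound, let $w(\delta)=\delta$ and let $n$ be large. Scale the weights to $\omega=(2n,1,1)$. Write $g^{(i)}$ and $u^{(i)}$ for the current values of $g_t$ and $u_t$ at $x_i$.

Initially $g=(n,\ 1/(2n+1),\ 1)$. So $h_0=(+,-,+)$ and $r_0=1/2-O(n^{-2})$. After this round, $u^{(1)}=O(n^{-2})$, $u^{(2)}>1/2$, $g^{(3)}=\Theta(1)$ and $L_1-L^*=O(1)$.

Since the loss does not increase, $u^{(2)}$, $g^{(2)}$ and $g^{(3)}$ remain $O(1)$. By (3), $|g^{(1)}|\le|g^{(2)}|+g^{(3)}$. As $g^{(1)}=\sqrt3\,n\sinh u^{(1)}$ and $L_t\ge\sqrt3\,n$, we have for all $t\ge1$

$$|u^{(1)}|+\alpha_t=O\left(\frac{|g^{(2)}|+g^{(3)}}n\right)=O(1/n). \tag{22}$$

Consider

$$S=u^{(1)}+u^{(2)},\qquad Y=g^{(3)}e^{u^{(1)}}=\Theta(g^{(3)}).$$

A round subtracts $\alpha_t(h_t(x_1)+h_t(x_2))$ from $S$, and $\alpha_t(h_t(x_1)+h_t(x_3))$ from $\ln Y$. Thus $S$ decreases only if $h_t=(+,+,-)$, and $Y$ decreases only if $h_t=(+,-,+)$. Comparing the edges of these two stumps shows that the first can be chosen only if $g^{(2)}\ge g^{(3)}$, and the second only if $g^{(2)}\le g^{(3)}$.

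Let $\kappa$ be a large constant, and let $T$ be the first time $t\ge1$ with $Y<\kappa/n$, or infinity if there is none. If $S$ decreases in a round $1\le t<T$, then $g^{(2)}\ge g^{(3)}=\Omega(\kappa/n)$, so $u^{(2)}=\Omega(\kappa/n)$. By (22), the new value of $S$ is at least $\Omega(\kappa/n)-O(1/n)$. In the other rounds $S$ does not decrease. Using (22) again, we find that for $1\le t\le T$,

$$u^{(2)}\ge\min\{1/2,\ \Omega(\kappa/n)\}-O(1/n),$$

with hidden constants independent of $\kappa$. For large $\kappa$ and $n$, this exceeds $1/n>\operatorname{artanh}\delta(x_2)$. Hence $x_2$ is misclassified at all these times.

If $Y$ decreases in a round $1\le t<T$, then $0<g^{(2)}\le g^{(3)}$, and (22) gives $\alpha_t=O(Y/n)$. So $1/Y$ increases by at most $(e^{2\alpha_t}-1)/Y=O(1/n)$. It starts at $O(1)$ and exceeds $n/\kappa$ at time $T$, if $T$ is finite. Therefore $T=\Omega(n^2)$. □

These are worst-case statements about the training error. They do not contradict the savings that Nock and Sebban measured on particular datasets, but they show that the weighting $\delta$ cannot guarantee such savings.

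The obstacle comes from keeping both labels at a description. Suppose instead that one keeps only the majority label, with weight $\mu(x)\delta(x)$. This is the usual cost-sensitive reduction, and Xiao et al. (2018) use a related relabelling in boosting. The best edge is then $1$ in every round. If the weak learner meets the same condition on the relabelled sample, Theorem 1 gives $e_T\le(1-\gamma^2)^{T/2}$. Thus $O(\gamma^{-2}\log(1/\epsilon))$ rounds suffice once the minority examples are removed, while every weighting in Fig. 1 needs $\Omega(\epsilon^{-1-p})$ rounds in the worst case to keep the excess error below $\epsilon$.
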